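\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[left=2.6cm,right=2.6cm,top=2cm,bottom=2.1cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cA}{\mathcal{A}}
\newcommand*{\cD}{\mathcal{D}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cT}{\mathcal{T}}
\newcommand*{\CC}{\mathbb{C}}
\newcommand*{\RR}{\mathbb{R}}
\newcommand*{\mS}{\mathfrak{S}}
\newcommand*{\Lin}{\mathscr{L}}
\newcommand*{\Herm}{\mathrm{Herm}}
\newcommand*{\SDP}{\mathrm{SDP}}
\newcommand*{\OPT}{\mathrm{OPT}}
\newcommand*{\poly}{\mathrm{poly}}
\newcommand*{\Venc}{V_{\mathrm{enc}}}
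\newcommand*{\Vdec}{V_{\mathrm{dec}}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the parameterized algorithm for\\ quantum channel fidelity via tensor powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best fidelity with which entanglement can be sent through a noisy quantum channel is the limit of a hierarchy of semidefinite programs (SDPs) due to Berta, Borderi, Fawzi and Scholz. The $n$-th program has size exponential in $n$. Using the representation theory of the symmetric group, Chee, Ta and Vu showed that it can be solved in time polynomial in $n$ and the input dimension, when the message dimension and the output dimension are fixed. We give a short proof of their theorem, in which the reduction uses only linear algebra. Two applications of the polarization identity turn the program into a single matrix inequality of polynomial size, whose coefficients are given by a closed formula. With the same two dimensions fixed, the fidelity can therefore be approximated within $\epsilon$ in $\poly(1/\epsilon,\text{input dimension})$ time.
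\end{abstract}

\section{Introduction}

Since the work of Shannon~\cite{Sha48}, information theory has asked how reliably a message can be sent over a noisy channel. For a single use of a classical channel, finding the best code is a finite optimization problem, and Barman and Fawzi~\cite{BF18} determined how well it can be approximated in polynomial time.

The quantum counterpart is the channel fidelity $\mathrm{F}(\cN,M)$. It measures how well half of an $M$-dimensional maximally entangled state can be sent through a channel $\cN_{\bar A\to B}$, with the best encoder and decoder. Seesaw iterations bound it from below~\cite{RW05}, and a semidefinite relaxation bounds it from above~\cite{LM15}. Berta, Borderi, Fawzi and Scholz~\cite{BBFS22} introduced relaxations $\SDP_n(\cN,M)$ whose values converge to $\mathrm{F}(\cN,M)$. The variable of $\SDP_n(\cN,M)$ acts on $n$ copies of the decoder's systems, so its size is exponential in $n$. Chee, Ta and Vu~\cite{CTV23} removed this exponential cost by exploiting the symmetry between the copies.

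\paragraph*{Main result and techniques}
We give a new proof of the main theorem of~\cite{CTV23}.

\begin{thm}
Fix the message dimension $M$ and the output dimension $d_B$. For a quantum channel $\cN_{\bar A\to B}$ of input dimension $d_{\bar A}$ and any $n\ge1$, the optimal value of $\SDP_n(\cN,M)$ can be computed in $\poly(n,d_{\bar A})$ time. Consequently, $\mathrm{F}(\cN,M)$ can be estimated with additive error $\epsilon$ in $\poly(1/\epsilon,d_{\bar A})$ time.
\end{thm}

The dimensions held fixed are the same as in~\cite[Theorems 3.4 and 3.6]{CTV23}. As usual for SDPs, ``computed'' means computed to any additive error $\delta$. We show that the number of bit operations is $\poly(n,d_{\bar A},\log(1/\delta))$, given $O(\log(d_{\bar A}/\delta))$ bits of each entry of the Choi matrix.

The proof in~\cite{CTV23} expands the variable in a basis indexed by orbits of the symmetric group, and block-diagonalizes this basis using semistandard Young tableaux. It then needs one algorithm for the entries of the blocks~\cite{Gij09,LPS17}, and further counting arguments for the partial traces of the basis elements.

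We work instead with tensor powers $T^{\otimes n}$, where $T$ runs over a grid of polynomial size. These span the invariant operators, and their products and partial traces can be read off at once. They serve two purposes.
\begin{enumerate}
\item They \emph{solve} the symmetry and marginal constraints. The solutions are exactly the sums $\sum_D E_D\otimes D^{\otimes n}$, where each $E_D$ satisfies the linear condition on an encoder, and $D$ runs over a grid of matrices satisfying the linear condition on a decoder (Lemma~\ref{lem:linear}).
\item They \emph{test} positivity. With $S,T$ running over a second grid (Lemma~\ref{lem:positive}),
\[
\sum_D E_D\otimes D^{\otimes n}\succeq0
\quad\Longleftrightarrow\quad
\sum_D E_D\otimes\Big[\big(\tr[S^*DT]\big)^n\Big]_{S,T}\succeq0 .
\]
\end{enumerate}
This is the entire reduction. Like~\cite{CTV23}, we rely on a general-purpose method to solve the reduced program, and on the convergence rate of~\cite{BBFS22} to pass to $\mathrm{F}(\cN,M)$. The gain is in the proof and not in the exponent. With $h=Md_B$, our matrix inequality has order $Md_{\bar A}(n+1)^{h^2}$, whereas the blocks in~\cite{CTV23} have order $O(d_{\bar A}(n+1)^{h(h-1)/2})$ and are better suited to numerical work.

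\paragraph*{Related work}
The block diagonalization used in~\cite{CTV23} comes from coding theory~\cite{Gij09,LPS17}, and had been applied to channel capacities in~\cite{FST22}. Later papers combine it with symmetries of the noise~\cite{KZFB25} and develop it into a general framework for permutation-invariant problems~\cite{BP26}. Zeiss, Kossmann, Fawzi and Berta~\cite{ZKFB25} obtain polynomial-time approximations for related problems from a Bose-symmetric hierarchy on purified systems; see also~\cite{KZ26}. These works also rely on orbit bases or Schur--Weyl duality.

The ideas we combine have earlier sources. The closest is the regular $*$-representation of de Klerk, Pasechnik and Schrijver~\cite{dKPS07}, which tests an element of a matrix $*$-algebra for positivity by letting it act on the algebra itself. Lemma~\ref{lem:positive} is a version of their test, with tensor powers in place of the normalized orbit basis and its structure constants. That tensor powers from a grid span the symmetric tensors is classical~\cite[Section 7.1]{Wat18}. Lemma~\ref{lem:linear} joins two known facts: no-signalling channels are affine combinations of product channels~\cite{Gut09,CDPV13}, and finite exchangeable distributions are signed mixtures of i.i.d.\ ones~\cite{KS06}. Setting up an SDP from sample points also appears in~\cite{NV15,CP17}. Our contribution is to put these together so that the reduced program can simply be written down.

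\paragraph*{Organization}
Section~\ref{sec:prelim} recalls the hierarchy and two standard tools. Section~\ref{sec:proof} proves the theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Basic notation}
All spaces are finite dimensional, and $d_X$ is the dimension of a Hilbert space $X$. We write $\Lin(X)$ for the operators on $X$, $\Herm(X)$ for the real space of Hermitian operators, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Subscripts on an operator name the systems that remain after a partial trace. The maximally entangled state is $\Phi$, and $J^{\cN}_{\bar AB}$ is the Choi matrix of $\cN$, normalized to trace one. A complex matrix is \emph{rational} if its real and imaginary parts are.

A tensor in $U\otimes V^{\otimes n}$ is \emph{invariant} if it is fixed by the symmetric group $\mS_n$ permuting the last $n$ factors. For $U=\Lin(X)$ and $V=\Lin(X')$, this says that the operator commutes with the permutations of the $n$ copies of $X'$.

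\subsection{Approximate quantum error correction}
Let $d_A=d_{\bar B}=M$. An encoder is a channel from $A$ to $\bar A$, and a decoder is a channel from $B$ to $\bar B$. Put
\[
\cA=A\otimes\bar A,\qquad \cH=B\otimes\bar B,\qquad a=Md_{\bar A},\qquad h=Md_B,
\]
and let $C=d_{\bar A}d_B\,J^{\cN}_{\bar AB}\otimes\Phi_{A\bar B}$, regarded as an element of $\Herm(\cA\otimes\cH)$. In terms of Choi matrices, the channel fidelity is~\cite{BBFS22}
\begin{equation}\label{eq:F}
\mathrm{F}(\cN,M)=\max\Big\{\tr[C(E\otimes D)]\;:\;E_{A\bar A}\succeq0,\ D_{B\bar B}\succeq0,\ E_A=\frac{I_A}{d_A},\ D_B=\frac{I_B}{d_B}\Big\}.
\end{equation}
The program $\SDP_n(\cN,M)$ maximizes $\tr[C\rho_{A\bar AB_1\bar B_1}]$ over all $\rho\in\Herm(\cA\otimes\cH^{\otimes n})$ with $\rho\succeq0$ and $\tr\rho=1$ such that
\begin{equation}\label{eq:linear}
\rho\text{ is invariant},\qquad
\rho_{A(B\bar B)_1^n}=\frac{I_A}{d_A}\otimes\rho_{(B\bar B)_1^n},\qquad
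\rho_{A\bar A(B\bar B)_1^{n-1}B_n}=\rho_{A\bar A(B\bar B)_1^{n-1}}\otimes\frac{I_{B_n}}{d_B}.
\end{equation}

\begin{proposition}[\cite{BBFS22}]\label{pro:rate}
There is a polynomial $p$ such that, for all $\cN$, $M$ and $n$, with $d=\max\{M,d_{\bar A},d_B\}$,
\[
0\le\OPT(\SDP_n(\cN,M))-\mathrm{F}(\cN,M)\le p(d)/\sqrt n .
\]
\end{proposition}

\subsection{Elementary tools}
The \emph{grid} of a basis $v_1,\dots,v_m$ is the set of the $(n+1)^m$ vectors $\sum_ik_iv_i$ with $k_i\in\{0,\dots,n\}$.

\begin{lemma}[Polarization]\label{lem:polar}
Let $U,V$ be vector spaces, both real or both complex, and let $G$ be the grid of a basis of $V$. Every invariant tensor in $U\otimes V^{\otimes n}$ has the form $\sum_{v\in G}u_v\otimes v^{\otimes n}$ with $u_v\in U$.
\end{lemma}

\begin{proof}
An invariant tensor equals its average over $\mS_n$. It is therefore a sum of tensors $u\otimes\sum_{\pi\in\mS_n}w_{\pi(1)}\otimes\dots\otimes w_{\pi(n)}$, where $w_1,\dots,w_n$ are basis vectors, possibly repeated. By inclusion--exclusion,
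\[
\sum_{\pi\in\mS_n}w_{\pi(1)}\otimes\dots\otimes w_{\pi(n)}
=\sum_{R\subseteq\{1,\dots,n\}}(-1)^{n-|R|}\Big(\sum_{j\in R}w_j\Big)^{\otimes n},
\]
and each vector $\sum_{j\in R}w_j$ lies in $G$.
\end{proof}

To count bit operations we use the ellipsoid method in the following form.

\begin{proposition}[{\cite[Section 4.3]{GLS88}}]\label{pro:ellipsoid}
Let $Y$ be a closed convex subset of the unit ball of $\RR^m$ that contains the ball of radius $r$ about $0$. Given rational $r,\delta>0$, a rational $c\in\RR^m$, and an oracle for membership of rational points in $Y$, one can compute $\max_{y\in Y}c^Ty$ within $\delta$ in time polynomial in $m$ and the bit lengths of $r,\delta,c$.
\end{proposition}

This is weak optimization over a centered convex body, in the language of~\cite{GLS88}. A weak solution with tolerance $\eta<r$ gives the maximum within $\eta(1+\|c\|/r)$.

\section{Efficient approximation of channel fidelity}\label{sec:proof}

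From now on $M$ and $d_B$, and hence $h$, are constants. The marginal conditions in~\eqref{eq:F} correspond to the linear maps
\[
\alpha(E)=E_A-\tr[E]\,\frac{I_A}{d_A}\quad\text{on }\Herm(\cA),\qquad
\beta(D)=D_B-\tr[D]\,\frac{I_B}{d_B}\quad\text{on }\Herm(\cH).
\]
Let $\Venc=\ker\alpha$ and $\Vdec=\ker\beta$. For each of these spaces, Gaussian elimination gives a rational basis that includes the identity matrix. We use two grids, each with at most $(n+1)^{h^2}$ elements:
\begin{itemize}
\item $\cD$ is the grid of the chosen basis of $\Vdec$;
\item $\cT$ is the grid of the matrix units of $\Lin(\cH)$, that is, the $h\times h$ matrices with entries in $\{0,\dots,n\}$.
\end{itemize}
We first solve the linear constraints.

\begin{lemma}\label{lem:linear}
A Hermitian operator $\rho$ satisfies~\eqref{eq:linear} if and only if
\begin{equation}\label{eq:ansatz}
\rho=\sum_{D\in\cD}E_D\otimes D^{\otimes n}\qquad\text{for some }E_D\in\Venc .
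\end{equation}
\end{lemma}

\begin{proof}
View $\rho$ in the real tensor product $\Herm(\cA)\otimes\Herm(\cH)^{\otimes n}$. The two equations in~\eqref{eq:linear} say that $\rho$ is annihilated by $\alpha$ acting on the first factor, and by $\beta$ acting on the last. Thus~\eqref{eq:ansatz} implies~\eqref{eq:linear}.

Conversely, assume~\eqref{eq:linear}. By invariance, $\beta$ annihilates $\rho$ on each of the last $n$ factors. Expanding $\rho$ in bases that extend bases of $\ker\alpha$ and $\ker\beta$ shows that $\rho\in\Venc\otimes\Vdec^{\otimes n}$. Now apply Lemma~\ref{lem:polar}.
\end{proof}

Next we treat positivity. For $D\in\cD$, let $K(D)$ be the Hermitian matrix indexed by $\cT$ with entries
\[
K(D)_{S,T}=\big(\tr[S^*DT]\big)^n .
\]

\begin{lemma}\label{lem:positive}
Let $\rho$ be as in~\eqref{eq:ansatz}, and let $\Gamma=\sum_{D\in\cD}E_D\otimes K(D)$. Then $\rho\succeq0$ if and only if $\Gamma\succeq0$.
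\end{lemma}

\begin{proof}
To a vector $z=\sum_{T}z_T\otimes|T\rangle$ in $\cA\otimes\CC^{\cT}$, associate the linear map $Z=\sum_Tz_T\otimes T^{\otimes n}$ from $\cH^{\otimes n}$ to $\cA\otimes\cH^{\otimes n}$. Then
\begin{equation}\label{eq:gram}
\tr[Z^*\rho Z]=\sum_{D,S,T}(z_S^*E_Dz_T)\,\big(\tr[S^*DT]\big)^n=z^*\Gamma z .
\end{equation}
Hence $\rho\succeq0$ implies $\Gamma\succeq0$.

Suppose instead that $\rho$ has an eigenvalue $\lambda<0$, and let $P$ be the orthogonal projection onto its eigenspace. Since $P$ is a polynomial in $\rho$, it is invariant, and Lemma~\ref{lem:polar} gives $P=\sum_{T\in\cT}P_T\otimes T^{\otimes n}$ with $P_T\in\Lin(\cA)$. Choose $u\in\cA$ with $P(u\otimes I)\ne0$, and set $z_T=P_Tu$. Then $Z=P(u\otimes I)$, so $\rho Z=\lambda Z$. By~\eqref{eq:gram}, $z^*\Gamma z=\lambda\tr[Z^*Z]<0$.
\end{proof}

The two lemmas lead to the following program in the variables $E_D\in\Venc$, $D\in\cD$, where $0^0=1$:
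\begin{equation}\label{eq:reduced}
\begin{aligned}
\text{maximize}\quad&\sum_{D\in\cD}(\tr D)^{n-1}\tr[C(E_D\otimes D)]\\
\text{subject to}\quad&\sum_{D\in\cD}(\tr D)^n\tr E_D=1,\qquad\sum_{D\in\cD}E_D\otimes K(D)\succeq0 .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:reduced}
Program~\eqref{eq:reduced} has the same optimal value as $\SDP_n(\cN,M)$. It has at most $a^2(n+1)^{h^2}$ real variables and one matrix inequality, of order $a(n+1)^{h^2}$. For fixed $M$ and $d_B$, it can be written down in $\poly(n,d_{\bar A})$ time.
\end{theorem}

\begin{proof}
For $\rho$ as in~\eqref{eq:ansatz}, we have $\tr\rho=\sum_D(\tr D)^n\tr E_D$ and $\rho_{A\bar AB_1\bar B_1}=\sum_D(\tr D)^{n-1}E_D\otimes D$. By Lemmas~\ref{lem:linear} and~\ref{lem:positive}, formula~\eqref{eq:ansatz} therefore maps the feasible set of~\eqref{eq:reduced} onto that of $\SDP_n(\cN,M)$, and it preserves the objective. The sizes are those of the two grids. Each $K(D)_{S,T}$ and each power of $\tr D$ is a rational number of $O(n\log(n+1))$ bits, computed from matrices of constant size.
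\end{proof}

If SDPs of polynomial size are counted as solvable in polynomial time, as in~\cite{CTV23}, this already proves the first assertion of the main theorem. The proof below justifies that step by checking the hypotheses of Proposition~\ref{pro:ellipsoid}.

\begin{proof}[Proof of the main theorem]
Replacing $J^{\cN}$ by a Hermitian matrix $J'$ changes the optimal value by at most $d_{\bar A}d_B\|J^{\cN}-J'\|_2$, and Theorem~\ref{thm:reduced} holds for any Hermitian $C$. After halving $\delta$, we may therefore assume that $C$ is rational, with entries of $O(\log(d_{\bar A}/\delta))$ bits.

The solutions of~\eqref{eq:linear} are spanned by the polynomially many operators $E\otimes D^{\otimes n}$, with $E$ in our basis of $\Venc$ and $D\in\cD$. One of them is $I$, and their inner products $\tr[EE']\,(\tr[DD'])^n$ are computable in polynomial time. From these inner products, rational Gram--Schmidt orthogonalization~\cite[Section 1.4]{GLS88} finds in polynomial time an orthogonal basis $I,Q_1,\dots,Q_m$ of the span, with each $Q_j$ stored in the form~\eqref{eq:ansatz}. Rescale by powers of two so that $1\le\|Q_j\|_2\le2$. With $N=ah^n$, the solutions of trace one are the operators
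\[
\rho(y)=\frac IN+\sum_{j=1}^my_jQ_j\quad(y\in\RR^m),\qquad\text{and}\qquad\|y\|\le\Big\|\rho(y)-\frac IN\Big\|_2\le2\|y\| .
\]
Let $Y=\{y:\rho(y)\succeq0\}$. This set contains the ball of radius $r=1/(2N)$ about $0$, and $r$ has $O(n+\log a)$ bits. It lies in the unit ball, because $\|\rho-I/N\|_2^2=\tr[\rho^2]-1/N\le1$ for every state $\rho$. By Lemma~\ref{lem:positive}, membership in $Y$ amounts to $\Gamma\succeq0$, which Gaussian elimination decides in polynomial time. The objective is an affine function of $y$ whose coefficients are given by~\eqref{eq:reduced}. Proposition~\ref{pro:ellipsoid} now computes $\OPT(\SDP_n(\cN,M))$ within $\delta$ in $\poly(n,d_{\bar A},\log(1/\delta))$ time.

For the second assertion, take $\delta=\epsilon/2$ and $n=\lceil4p(d)^2/\epsilon^2\rceil$, and apply Proposition~\ref{pro:rate}.
\end{proof}

\begin{remark}
The argument is unchanged if $(A,\bar A)$ and $(B,\bar B)$ exchange roles. So for fixed $M$ and $d_{\bar A}$, the $n$-th level of the hierarchy of~\cite{BBFS22} that extends the encoder's systems can be solved in $\poly(n,d_B)$ time. This recovers the variant noted in~\cite[Remark 2.3]{CTV23}.
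\end{remark}

\begin{thebibliography}{CDPV13}

\bibitem[BBFS22]{BBFS22}
M.~Berta, F.~Borderi, O.~Fawzi, and V.~B. Scholz.
Semidefinite programming hierarchies for constrained bilinear optimization.
\emph{Mathematical Programming}, 194:781--829, 2022. arXiv:1810.12197.

\bibitem[BF18]{BF18}
S.~Barman and O.~Fawzi.
Algorithmic aspects of optimal channel coding.
\emph{IEEE Transactions on Information Theory}, 64(2):1038--1045, 2018.

\bibitem[BP26]{BP26}
B.~Bergh and M.~Parentin.
Permutation invariant optimization problems in quantum information theory: a framework for channel fidelity and beyond.
arXiv:2604.27040, 2026.

\bibitem[CDPV13]{CDPV13}
G.~Chiribella, G.~M. D'Ariano, P.~Perinotti, and B.~Valiron.
Quantum computations without definite causal structure.
\emph{Physical Review A}, 88:022318, 2013. arXiv:0912.0195.

\bibitem[CP17]{CP17}
D.~Cifuentes and P.~A. Parrilo.
Sampling algebraic varieties for sum of squares programs.
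\emph{SIAM Journal on Optimization}, 27(4):2381--2404, 2017. arXiv:1511.06751.

\bibitem[CTV23]{CTV23}
Y.~M. Chee, H.~Ta, and V.~K. Vu.
An efficient parameterized algorithm for computing quantum channel fidelity via symmetries exploitation.
arXiv:2308.15884, 2023.

\bibitem[dKPS07]{dKPS07}
E.~de~Klerk, D.~V. Pasechnik, and A.~Schrijver.
Reduction of symmetric semidefinite programs using the regular $*$-representation.
\emph{Mathematical Programming}, 109:613--624, 2007.

\bibitem[FST22]{FST22}
O.~Fawzi, A.~Shayeghi, and H.~Ta.
A hierarchy of efficient bounds on quantum capacities exploiting symmetry.
arXiv:2203.02127, 2022.

\bibitem[Gij09]{Gij09}
D.~Gijswijt.
Block diagonalization for algebras associated with block codes.
arXiv:0910.4515, 2009.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

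\bibitem[Gut09]{Gut09}
G.~Gutoski.
Properties of local quantum operations with shared entanglement.
\emph{Quantum Information and Computation}, 9:739--764, 2009. arXiv:0805.2209.

\bibitem[KS06]{KS06}
G.~J. Kerns and G.~J. Sz\'ekely.
De Finetti's theorem for abstract finite exchangeable sequences.
\emph{Journal of Theoretical Probability}, 19:589--608, 2006.

\bibitem[KZ26]{KZ26}
G.~Kossmann and J.~A. Zeiss.
Fixed points in de Finetti hierarchies.
arXiv:2607.23689, 2026.

\bibitem[KZFB25]{KZFB25}
G.~Kossmann, J.~A. Zeiss, O.~Fawzi, and M.~Berta.
On approximate quantum error correction for symmetric noise.
arXiv:2507.12326, 2025.

\bibitem[LM15]{LM15}
D.~Leung and W.~Matthews.
On the power of PPT-preserving and non-signalling codes.
\emph{IEEE Transactions on Information Theory}, 61(8):4486--4499, 2015.

\bibitem[LPS17]{LPS17}
B.~Litjens, S.~Polak, and A.~Schrijver.
Semidefinite bounds for nonbinary codes based on quadruples.
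\emph{Designs, Codes and Cryptography}, 84:87--100, 2017.

\bibitem[NV15]{NV15}
M.~Navascu\'es and T.~V\'ertesi.
Bounding the set of finite dimensional quantum correlations.
\emph{Physical Review Letters}, 115:020501, 2015.

\bibitem[RW05]{RW05}
M.~Reimpell and R.~F. Werner.
Iterative optimization of quantum error correcting codes.
\emph{Physical Review Letters}, 94:080501, 2005.

\bibitem[Sha48]{Sha48}
C.~E. Shannon.
A mathematical theory of communication.
\emph{Bell System Technical Journal}, 27:379--423, 1948.

\bibitem[Wat18]{Wat18}
J.~Watrous.
\emph{The Theory of Quantum Information}.
Cambridge University Press, 2018.

\bibitem[ZKFB25]{ZKFB25}
J.~A. Zeiss, G.~Kossmann, O.~Fawzi, and M.~Berta.
Approximating fixed size quantum correlations in polynomial time.
arXiv:2507.12302, 2025.

\end{thebibliography}

\end{document}
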